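# The border of a quantum exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite state space, every limit of an exponential family is reached along a straight line of parameters, and the closure is homeomorphic to a polytope. The first statement is known to fail for Gibbs states of non-commuting matrices. We describe the norm closure of an arbitrary $d$-parameter exponential family of $n\times n$ density matrices and prove three results. First, the closure is the set of limits along polynomial paths of Hamiltonians of degree at most $(3n)^d$. For $d\ge2$ and $n\ge 6d$, some families need degree at least $(n/4d)^d$, so the order $n^d$ is exact for each fixed $d\ge2$. Second, the homotopy types of closures are exactly those of finite connected complexes. Third, for rational data, membership in the closure is complete for the existential theory of the reals. The last result also holds for limits of covariance matrices of Gaussian graphical models.

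**Keywords:** Algebraic Statistics, Extended Exponential Family, Gibbs State, Maximum Entropy, Semialgebraic Set.

## 1 Background

Let $T_0,T_1,\dots,T_d$, $d\geq 1$, be Hermitian $n\times n$ matrices, with $I,T_1,\dots,T_d$ linearly independent. They define the *quantum exponential family* $\mathcal E$ of Gibbs states

$$\rho(H)=\frac{\exp(-H)}{\operatorname{tr}\exp(-H)},\qquad H\in\mathcal A=T_0+L,\quad L=\operatorname{Span}_{\mathbb R}(I,T_1,\dots,T_d).\tag{1}$$

A *state* $\sigma$ is a positive semidefinite matrix of trace one. Its *support* is its range, and its *mean value* is $(\operatorname{tr}\sigma T_j)_{j=1}^d$. The *extended family* $\overline{\mathcal E}$ is the closure of $\mathcal E$ in the operator norm $\|\cdot\|$, and $\overline{\mathcal E}\setminus\mathcal E$ is the *border*. We call the family *real linear* if $T_0=0$ and all $T_j$ are real. All the families we construct are real linear.

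### 1.1 Traces and closures

If the $T_j$ are diagonal, (1) is an exponential family on $n$ points. Malagò and Pistone [19] show that its closure is the union of its traces on the exposed sets, and that this closure has a monomial parameterization. See also [1, 10, 21], and [6] for general state spaces. Three features of this case concern us.

1. Every limit is reached along a line $H_0+\beta H_1$, $\beta\to\infty$. Accuracy $\varepsilon$ is obtained with $\|H\|=O(\log(1/\varepsilon))$.
2. The mean value maps $\overline{\mathcal E}$ homeomorphically onto the marginal polytope.
3. Given the support and the log-probabilities of a density, membership in $\overline{\mathcal E}$ is a linear programming problem.

For non-commuting matrices, a line still converges to a trace, namely the Gibbs state of the compression of $H_0$ to the lowest eigenspace of $H_1$. Weis and Knauf [26] found $3\times3$ families whose closures contain other states. Weis determined the closure in the reverse information topology [25]. It is the set of maximum entropy states, and it can be strictly smaller than $\overline{\mathcal E}$.

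The extra states are cluster values of the maximum entropy inference at its discontinuities. Criteria for these discontinuities are given in [22, 24], and their relation to quantum phase transitions is discussed in [4]. The Zariski closure of a Gibbs manifold is studied in [20]. We know of no earlier description of $\overline{\mathcal E}$ itself for general families.

Theorems 1 and 2 replace the first feature above, Theorem 3 the second, and Theorem 4 the third. Standard facts on semialgebraic sets are taken from [2].

### 1.2 Inverse presentation

The exponential can be removed from the problem. Put $h(u)=\exp(-1/u)$ and $h(0)=0$, so that $h$ is a homeomorphism from $[0,\infty)$ onto $[0,1)$. For $R\succeq0$, $R\ne0$, let

$$\gamma(R)=\frac{h(R)}{\operatorname{tr}h(R)}.$$

Then $\gamma(H^{-1})=\rho(H)$ for $H\succ0$. More generally, if $K\succ0$ acts on a subspace $W$, then $\gamma(K^{-1}\oplus0)=\rho(K)\oplus0$. Every state with support $W$ has this form. Define the closed semialgebraic set

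$$\mathcal C=\overline{\{H^{-1}:H\in\mathcal A,\ H\succ0\}}.$$

**Proposition 1.** *For $R\succeq0$, $R\neq0$, we have $\gamma(R)\in\overline{\mathcal E}$ if and only if $R\in\mathcal C$. The map $\gamma$ is a homeomorphism from $\{R\in\mathcal C:\|R\|=1\}$ onto $\overline{\mathcal E}$.*

*Proof.* If $H_k\succ0$ and $H_k^{-1}\to R$, then $\rho(H_k)\to\gamma(R)$ by continuity. Conversely, let $\rho(H_k)\to\gamma(R)$. Add a scalar to each $H_k$ so that $\operatorname{tr}\exp(-H_k)=\operatorname{tr}h(R)$. Then $\exp(-H_k)\to h(R)$, and $\|h(R)\|<1$. Hence $H_k\succ0$ eventually, and $H_k^{-1}=h^{-1}(\exp(-H_k))\to R$.

Each state has exactly one positive multiple of norm $h(1)$. So $\gamma$ is a continuous bijection from the compact set $\{R\succeq0:\|R\|=1\}$ onto the states. ∎

When $T_0=0$, the set $\mathcal C$ is a cone and $\overline{\mathcal E}$ is homeomorphic to its space of rays. This cone is defined for any linear space containing some $P\succ0$. The congruence $H\mapsto P^{-1/2}HP^{-1/2}$ turns such a space into one containing $I$, and changes $\mathcal C$ by a linear isomorphism.

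With respect to a decomposition $W\oplus W^\perp$, write

$$H=\begin{pmatrix}A&B\\B^*&C\end{pmatrix},\qquad S=A-BC^{-1}B^*,\qquad J=\begin{pmatrix}I\\-C^{-1}B^*\end{pmatrix}.$$

Then $H\succ0$ if and only if $C\succ0$ and $S\succ0$, and in that case

$$H^{-1}=JS^{-1}J^*+(0\oplus C^{-1}).\tag{2}$$

The Schur complement $S$ is the effective Hamiltonian of perturbation theory. Viewing singular limits of matrices as operators on subspaces is also a familiar idea, see e.g. [5].

## 2 Extended families

A *path of degree at most $D$* is a map

$$H(\beta)=H_0+\beta H_1+\dots+\beta^DH_D,\qquad H_0\in\mathcal A,\quad H_1,\dots,H_D\in L.$$

In the next theorem the first equivalence is elementary, and the main point is the third condition. Lehmkuhl and Lickteig [17] bounded the order of approximation of tensors by the degree of a curve, and a general quantitative curve selection lemma is proved in [3]. To preserve positivity and obtain the exponent $d$, we use a tangency curve, a tool of polynomial optimization [11].

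**Theorem 1.** *Let $\sigma=\rho(K)\oplus0$, where $K\succ0$ acts on a subspace $W$. The following are equivalent.*

1. *$\sigma\in\overline{\mathcal E}$.*
2. *There are $H_k\in\mathcal A$ whose blocks satisfy $C_k\succ0$, $C_k^{-1}\to0$, $C_k^{-1}B_k^*\to0$ and $A_k-B_kC_k^{-1}B_k^*\to K$.*
3. *$\sigma=\lim_{\beta\to+\infty}\rho(H(\beta))$ for a path of degree at most $(3n)^d$.*

*Moreover, along every path $\rho(H(\beta))$ converges, with error $O(1/\beta)$.*

*Proof.* Put $R=K^{-1}\oplus0$. By (2), condition 2 says that $H_k\succ0$ eventually and $H_k^{-1}\to R$. So conditions 1 and 2 are equivalent by Proposition 1. Clearly 3 implies 1.

Assume $R\in\mathcal C$. If $R$ is invertible, then $K\in\mathcal A$ and a constant path suffices. Let $R$ be singular. Choose affine coordinates $x\in\mathbb R^{d+1}$ on $\mathcal A$, and on $U=\{x:H_x\succ0\}$ define

$$F(x)=\operatorname{tr}\big[(H_x^{-1}-R)^2\big]=\frac{P(x)}{\Delta(x)^2},\qquad \Delta(x)=\det H_x .$$

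Here $P$ and $\Delta$ are real polynomials of degrees at most $2n$ and $n$. Thus $\nabla F=V/\Delta^3$, where $V=\Delta\nabla P-2P\nabla\Delta$ has degree at most $3n-1$. On $U$ we have $F>0$ and $\inf F=0$. Since $F\to\infty$ at each boundary point of $U$, the sets $U_\varepsilon=\{x\in U:F(x)\le\varepsilon\}$, $\varepsilon>0$, are closed in $\mathbb R^{d+1}$ and non-empty.

The polynomial map $(x,\mu)\mapsto x-\mu V(x)$ from $\mathbb C^{d+2}$ to $\mathbb C^{d+1}$ is onto, so its generic fibre has dimension one. Real points are Zariski dense, so we can fix $a\in\mathbb R^{d+1}$ with such a fibre. Let

$$\Theta=\{x\in\mathbb C^{d+1}:(x-a)\wedge V(x)=0\}.$$

This set is defined by polynomials of degree at most $3n$. The set $\Theta\setminus\{V=0\}$ lies in the projection of the fibre over $a$, and so has dimension at most one.

Choose, semialgebraically in $\varepsilon$, a point $x_\varepsilon\in U_\varepsilon$ nearest to $a$. As $F$ has no zero, $|x_\varepsilon|\to\infty$ when $\varepsilon\to0$. Hence $F(x_\varepsilon)=\varepsilon$ for small $\varepsilon$. The function $F$ has finitely many critical values, so $V(x_\varepsilon)\neq0$ for small $\varepsilon$. The Lagrange condition then gives $x_\varepsilon\in\Theta$.

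On a small interval $(0,\varepsilon_0)$ the arc $x_\varepsilon$ is analytic, and its Zariski closure $\Gamma$ is an irreducible curve. Since $\Gamma\not\subset\{V=0\}$, it is an irreducible component of $\Theta$, of codimension $d$. It is therefore a component of the zero set of $d$ generic linear combinations of the equations of $\Theta$. Bézout's inequality [9, §12.3] gives

$$\deg\Gamma\le(3n)^d.$$

The arc tends to one place at infinity of $\Gamma$. Let $x_j$ be a coordinate with the highest pole order $D$ at that place. Then $1\le D\le\deg\Gamma$. Choose a local parameter $1/\beta$ such that $x_j=\pm\beta^D$ and $\beta>0$ on the arc. Along the arc,

$$x=\sum_{l\le D}c_l\beta^l$$

is a convergent series. Its coefficients are real, because it is real for all large $\beta>0$. Deleting the negative powers gives a path $H(\beta)$ of degree $D$ and changes $H_x$ by $o(1)$. Since $H_x\succ0$ and $H_x^{-1}\to R$, we still have $H(\beta)\succ0$ eventually and $H(\beta)^{-1}\to R$. This proves condition 3.

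Finally, take any path of degree at most $D$. The Hermitian matrix $\tau^DH(1/\tau)$ is analytic at $\tau=0$. By Rellich's theorem [14, Ch. II, §6], it has analytic eigenvalues and an analytic orthonormal eigenbasis. For large $\beta$, the difference between an eigenvalue of $H(\beta)$ and the lowest one is thus a Laurent series in $1/\beta$. It is either at least $c\beta$ for some $c>0$, or a constant plus $O(1/\beta)$. The last assertion follows. ∎

**Remark 1.** The closure is therefore parameterized, though not continuously, by the affine space $\mathcal A\times L^{D}$ with $D=(3n)^d$. Each limit state is approximated within $\varepsilon$ by a Hamiltonian of norm $O(\varepsilon^{-D})$, where the constant depends on the family and the state.

We now show that both bounds have the right order in $n$. We use the theorem of Helton and Vinnikov [12], in the form of [18]. It states that a real form $p(x_0,x_1,\lambda)$ of degree $m$, monic in $\lambda$ and with only real roots in $\lambda$ for all real $(x_0,x_1)$, equals $\det(\lambda I-x_0M_0-x_1M_1)$ for some real symmetric $m\times m$ matrices $M_0,M_1$.

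**Lemma 1.** *For $m\ge2$ there are real symmetric $m\times m$ pencils $M^\pm(t)=M_0^\pm+tM_1^\pm$ with the following properties.*

1. *$M_0^\pm\succeq0$ has kernel $\mathbb Re_1$, and $e_1$ is not an eigenvector of $M_1^+$.*
2. *The difference $\delta(t)=\lambda^+(t)-\lambda^-(t)$ of their lowest eigenvalues vanishes at $t=0$ to a finite order $\alpha\ge m^2/2$.*

*Proof.* The monic forms whose roots are real and simple for all real $(x_0,x_1)\ne0$ make up an open set. It is non-empty: take $M_0$ diagonal with distinct entries and $M_1$ the adjacency matrix of a path. So it contains an irreducible form $p$. Let $\lambda^+(t)$ be the lowest root of $p(1,t,\lambda)$.

The polynomials $g(t,\lambda)$ of degree less than $m$ form a space of dimension $m(m+1)/2$. Hence for some $g\neq0$ the function $g(t,\lambda^+(t))$ vanishes at $0$ to an order $\alpha\ge m(m+1)/2-1\ge m^2/2$. This order is finite because $p$ is irreducible of degree $m$.

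Homogenize $g$ to degree $m$. For small $\eta\ne0$, the form $p+\eta g$ lies in the same open set. Let $\lambda^-(t)$ be its lowest root at $(1,t)$. Factoring it over its roots and evaluating at $\lambda^+(t)$ shows that $\eta g(t,\lambda^+(t))$ equals $\delta(t)$ times a function which is non-zero at $t=0$.

Represent $p$ and $p+\eta g$ by pencils. Subtract the common scalar $\lambda^+(0)=\lambda^-(0)$, and rotate each kernel to $\mathbb Re_1$. If $e_1$ were an eigenvector of $M_1^+$, then $p$ would have a linear factor. ∎

We chain copies of this pair, as in the standard examples for the Łojasiewicz inequality, cf. [16].

**Theorem 2.** *Let $d\ge2$ and $n\ge6d$. There are a real linear family with $d$ parameters and matrices of size $n$, a state $\sigma\in\overline{\mathcal E}$, and numbers $c>0$ and $\kappa\ge(n/4d)^d$, such that for all $H\in L$*

$$\varepsilon=\|\rho(H)-\sigma\|\le c\quad\Longrightarrow\quad\|H\|\ge c\,\varepsilon^{-\kappa}.$$

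*In particular, every path converging to $\sigma$ has degree at least $(n/4d)^d$.*

*Proof.* Put $m=\lfloor n/2d\rfloor\ge3$ and $s=\lfloor d/2\rfloor$, and take the pencils of Lemma 1. We write $\asymp$ for equality up to factors bounded above and below by positive constants.

*An auxiliary pair.* This is needed only for odd $d$. Adjoin $m-1$ new indices to those of $M^+$. Let $O^\pm$ be the adjacency matrix of an $m$-cycle through the index $1$ and the new indices, with one edge given weight $\pm1$. Put

$$\widetilde M^\pm(t,t')=(M^+(t)\oplus I_{m-1})+t'O^\pm .$$

Near $(0,0)$ the lowest eigenvalues $\tilde\lambda^\pm$ of these matrices are simple and analytic, and

$$\tilde\lambda^\pm(t,t')=\lambda^+(t)+O(t'^2),\qquad|\tilde\lambda^+-\tilde\lambda^-|\asymp|t'|^m.\tag{3}$$

The first relation holds because the block of $O^\pm$ on the old indices is zero. For the second, expand the two characteristic polynomials over permutations. They differ only in the terms which use the whole cycle. Their difference is thus $\pm4t'^m$ times the minor of $M^+(t)-\lambda I$ on the indices $2,\dots,m$, and this minor is non-zero at $t=\lambda=0$. Evaluating at $\lambda=\tilde\lambda^+$ gives (3).

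*The family.* For $j=1,\dots,s$, stage $j$ consists of the two blocks

$$M^+(t_j)+y_jI,\qquad M^-(t_j)+(y_j+t_{j+1})I .$$

If $d=2s$, set $t_{s+1}=0$ and call the second block of stage $s$ the *last block*. If $d=2s+1$, keep $t_{s+1}$ as a variable and replace the first block of stage $s$ by the two blocks $\widetilde M^\pm(t_s,t_{s+1})+y_sI$. The last block is then the one containing $\widetilde M^-$.

There are $d$ blocks, of total size at most $2dm\le n$. Pad to size $n$ with $(1+y_1)I$, and let $H$ be $\beta$ times the direct sum. It is linear in the $d+1$ quantities $\beta$, $\beta t_j$, $\beta y_j$. Letting these vary freely defines a space $L$ of dimension $d+1$ which contains $I$.

*The state.* Let $t_1>0$ be small. Choose the other $t_j$ and the $y_j$ successively, so that each of the $d$ blocks except the last has lowest eigenvalue zero. This requires $t_{j+1}=\delta(t_j)$ for $j<s$. For odd $d$ it also requires $\tilde\lambda^+(t_s,t_{s+1})=\lambda^-(t_s)+t_{s+1}$. By (3) and the implicit function theorem, this has an analytic solution $t_{s+1}\sim\delta(t_s)$.

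The lowest eigenvalue $\omega(t_1)$ of the last block is analytic, tends to zero, and is non-zero for small $t_1>0$. Take $\beta=1/|\omega(t_1)|$ and let $t_1\to0$. The Gibbs states converge to a state $\sigma$ which is diagonal and supported on the vectors $e_1$ of the $d$ blocks. The corresponding energies are $0,\dots,0,\pm1$.

*The lower bound.* Now let $H\in L$ be arbitrary, with $\varepsilon=\|\rho(H)-\sigma\|\to0$. In each of the $d$ blocks, the lowest eigenvector is $e_1+O(\varepsilon)$ and the gap above the lowest eigenvalue tends to infinity. The differences between the lowest eigenvalues of the blocks tend to those of $0,\dots,0,\pm1$.

Up to a scalar, a block of type $M^+$ is $X=\beta M_0^++bM_1^+$. The component of $Xe_1$ orthogonal to $e_1$ is $O(\varepsilon\|X\|)$. By Lemma 1 its length is a fixed positive multiple of $|b|$. So $|b|=O(\varepsilon|\beta|)$. The same argument bounds both coefficients in $\widetilde M^+$, since $O^+e_1$ is non-zero and supported on the new indices.

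The growth of the gap gives $|\beta|\to\infty$. Also $\beta>0$, because $e_1$ is close to the lowest eigenvector. Thus all the $t_j$ are defined and are $O(\varepsilon)$.

Comparing the lowest eigenvalues within a stage gives

$$|t_{j+1}|=O\big(|t_j|^\alpha+1/\beta\big)$$

for $j<s$, and by (3) also for $j=s$ when $d$ is odd. By induction, $|t_{j+1}|=O(\varepsilon^{\alpha^j}+1/\beta)$. The last block gives $1/\beta\asymp|t_s|^\alpha$ for even $d$, and $1/\beta\asymp|t_{s+1}|^m$ for odd $d$. In both cases

$$1/\beta=O(\varepsilon^\kappa+\beta^{-2}),\qquad\kappa=\alpha^sm^{d-2s}\ge(m/\sqrt2)^d\ge(n/4d)^d,$$

where we used $m\ge 3n/8d$. Since $\beta\to\infty$ and $\beta=O(\|H\|)$, the stated inequality follows.

Along a path of degree $D$ converging to $\sigma$, Theorem 1 gives $\varepsilon=O(1/\beta)$, while $\|H(\beta)\|=O(\beta^D)$. Hence $D\ge\kappa$. ∎

## 3 Shape and recognition of the border

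Theorem 1 replaces a linear operation, compression, by the Schur complement. The next lemma shows that, up to a scalar matrix, any matrix of forms can be the leading term of a Schur complement. It is a matrix version of the perturbation gadgets of [13, 15].

**Lemma 2.** *Let $f(v)$ be a real symmetric $r\times r$ matrix whose entries are forms of degree $k\ge2$. There are real matrices $B(v)$ and $N(v)=N(v)^T$, linear in $v$, such that near $v=0$*

$$B(v)(I-N(v))^{-1}B(v)^T=\phi(v)I+\tilde f(v),$$

*where $\phi$ is an analytic scalar function, $\phi=O(|v|^2)$, and $\tilde f=f+O(|v|^{k+1})$. For $k=2$ one can take $N=0$ and $\tilde f=f$, and for rational $f$ a rational $B$ is then computable in polynomial time.*

*Proof.* The identity and the reflections along the vectors $e_i$ and $e_i\pm e_j$ span the symmetric matrices. So $f$ is a sum of terms $2\ell_1(v)\cdots\ell_k(v)\,U$, where the $\ell_i$ are linear forms and $U$ is a rational symmetric matrix with $U^2=I$. Sums are realized by placing the matrices $B$ side by side and taking the direct sum of the matrices $N$. It suffices to treat one term.

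Let $\Lambda$ be the symmetric tridiagonal matrix of size $k-1$ with zero diagonal and off-diagonal entries $\ell_2,\dots,\ell_{k-1}$. Put

$$N=\Lambda\otimes I_r,\qquad B=\ell_1\,e_1^T\otimes I_r+\ell_k\,e_{k-1}^T\otimes U .$$

With $\Xi=(I-\Lambda)^{-1}$ we obtain

$$B(I-N)^{-1}B^T=(\ell_1^2\,\Xi_{11}+\ell_k^2\,\Xi_{k-1,k-1})I+2\ell_1\ell_k\,\Xi_{1,k-1}U .$$

Finally, $\Xi_{1,k-1}=\ell_2\cdots\ell_{k-1}/\det(I-\Lambda)$. For $k=2$ we have $\Lambda=0$ and $\Xi=1$. ∎

We also use a theorem of Fernando and Ueno [8]. If a finite union of $q$-dimensional convex polytopes in $\mathbb R^q$ is connected by analytic paths, then it is the image of the closed unit ball $\mathbb B\subset\mathbb R^q$ under a polynomial map.

**Theorem 3.** *A space is homotopy equivalent to the closure of a quantum exponential family if and only if it is homotopy equivalent to a finite connected complex. Each such homotopy type is realized by a real linear family in which the limit states with one particular mean value already have that homotopy type.*

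*Proof.* By Proposition 1, $\overline{\mathcal E}$ is homeomorphic to a compact semialgebraic set, so it has a finite triangulation. It is connected because $\mathcal E$ is.

Conversely, embed a finite connected complex in some $\mathbb R^q$ and let $Y$ be a regular neighbourhood of it. Then $Y$ is a finite union of $q$-simplices with connected interior. Any two of its points are joined by a $C^1$ path which runs in the interior except at its ends, where it points into the interior of a simplex. A sufficiently $C^1$-close polynomial path with the same ends stays in $Y$. By [8], $Y=g(\mathbb B)$ for a polynomial map $g$.

*The family.* For $b\in\mathbb B$ put $\hat g(b)=(1,g(b))^T$ and

$$\Phi(b)=\hat g(b)\hat g(b)^T\oplus\tfrac12\operatorname{diag}(b_1,\dots,b_q,1,0).$$

Let $r$ be the size of $\Phi$. Its top eigenvalue exceeds all the others by at least $1/2$, and has eigenvector $\hat g(b)\oplus0$. For $v\in\mathbb R^{q+2}\setminus\{0\}$ put

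$$b(v)=\frac{2v_{q+1}(v_1,\dots,v_q)}{|v|^2}\in\mathbb B,\qquad f(v)=|v|^k\Phi(b(v)),\qquad k=2\deg\Phi .$$

The entries of $f$ are forms of degree $k$. Let $u_*$ be the last basis vector of $\mathbb R^{q+2}$. The map $b$ takes the unit sphere of $u_*^\perp$ onto $\mathbb B$.

Apply Lemma 2 to $f$. For $(z,u)\in\mathbb R\times\mathbb R^{q+2}$, set $v=\eta(u-zu_*)$ and

$$H(z,u)=\begin{pmatrix}zI_r&u^T\otimes I_r&B(v)\\u\otimes I_r&zI&0\\B(v)^T&0&zI-N(v)\end{pmatrix}.$$

Fix $\eta>0$ so small that $H(1,0)\succ0$ and that, for $0<|v|\le2\eta$, we have $\|N(v)\|\le1/2$ and the top eigenvalue of $\tilde f(v)$ is simple.

Positivity of $H(z,u)$ forces $|u|<z$. So $\Omega=\{u:H(1,u)\succ0\}$ is a convex open subset of the unit ball. By Section 1.2, a congruence turns this linear space into a real linear family whose closure is homeomorphic to

$$Z=\overline{\{H(1,u)^{-1}/\operatorname{tr}H(1,u)^{-1}:u\in\Omega\}}.$$

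*Reduction to one fibre.* Apply (2) with $W$ spanned by the first $r$ coordinates. On $\overline\Omega$ the matrices $C^{-1}$ and $J$ are continuous, and

$$S(u)=s(u)I-\tilde f(v),\qquad s(u)=1-|u|^2-\phi(v).$$

As $S(u_*)=0$, we have $u_*\in\partial\Omega$. When $u\to u'\in\partial\Omega$, the norm of $S(u)^{-1}$ tends to infinity. The corresponding cluster points in $Z$ are therefore the normalizations of $J(u')XJ(u')^T$, where $X$ is a cluster point of $S(u)^{-1}/\operatorname{tr}S(u)^{-1}$. If $u'\ne u_*$, the kernel of $S(u')$ is a line, and $X$ must be the projection on it.

In each element of $Z$ the leading $r\times r$ block has positive trace. The next $q+2$ blocks below it are obtained by multiplying it by the numbers $-u_i$, where $u\in\overline\Omega$ is the point from which the element arises. Reading off $u$ defines a continuous semialgebraic surjection $\pi:Z\to\overline\Omega$. It is injective outside $Z_*=\pi^{-1}(u_*)$. By compactness it restricts to a homeomorphism $Z\setminus Z_*\to\overline\Omega\setminus\{u_*\}$.

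Since $\overline\Omega$ is convex, radial motion toward $u_*$ is a deformation retraction of $Z$ onto $\{|\pi-u_*|\le\varepsilon\}$. For small $\varepsilon>0$, this semialgebraic neighbourhood deformation retracts onto $Z_*$, see [7]. Hence $Z$ is homotopy equivalent to $Z_*$.

*The fibre.* The set $Z_*$ is homeomorphic to the cluster set of $S(u)^{-1}/\operatorname{tr}S(u)^{-1}$ as $u\to u_*$ in $\Omega$. For a symmetric $M$ with simple top eigenvalue and $0<\xi<\infty$, let $X(M,\xi)$ be the matrix $((\lambda_{\max}(M)+\xi)I-M)^{-1}$ normalized to trace one. This map extends continuously to $\xi\in[0,\infty]$. At $\xi=0$ it is the projection on the top eigenline, and at $\xi=\infty$ it is $I/r$. We claim that the cluster set is

$$\{X(\Phi(b),\xi):b\in\mathbb B,\ \xi\in[0,\infty]\}.\tag{4}$$

For $u\in\Omega$, the normalized $S(u)^{-1}$ equals $X(M,\xi)$ for some $\xi>0$, with $M=\tilde f(v)/|v|^k=\Phi(b(v))+o(1)$. This gives one inclusion.

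For the other, fix $b\in\mathbb B$ and $0<\xi<\infty$, and choose a unit vector $w\perp u_*$ with $b(w)=b$. For $u=(1-\theta)u_*+\tau w$ we have $s(u)=2\theta+O(\theta^2+\tau^2)$. By the implicit function theorem there is $\theta=O(\tau^2)$ such that

$$s(u)=(\lambda_{\max}(\Phi(b))+\xi)(\eta\tau)^k .$$

As $\tau\to0^+$ we get $v/(\eta\tau)\to w$, and so

$$S(u)/(\eta\tau)^k\to(\lambda_{\max}(\Phi(b))+\xi)I-\Phi(b)\succ0 .$$

Thus $u\in\Omega$ for small $\tau$, and $X(\Phi(b),\xi)$ is a cluster point. The cluster set is closed, so the claim follows.

For $0<\xi<\infty$ the matrix $X(\Phi(b),\xi)$ is invertible and not scalar. The last $q+2$ diagonal entries of its inverse determine $b$ and $\xi$. At $\xi=\infty$ all $b$ give the same point. At $\xi=0$, two values of $b$ give the same point exactly when they have the same image under $g$. So (4) is the mapping cone of $g:\mathbb B\to Y$. As $\mathbb B$ is contractible, it is homotopy equivalent to $Y$.

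*The mean value.* The set $Z_*$ consists of the elements of $Z$ with range in $W_*=\ker H(1,u_*)=\operatorname{im}J(u_*)$. We have

$$J(u_*)^TH(z,u)J(u_*)=2(z-\langle u,u_*\rangle)I .$$

After the congruence, every element of $L$ therefore compresses to a scalar on the subspace corresponding to $W_*$. All states supported there have the same mean value. Conversely, a state with that mean value has expectation zero for the positive semidefinite matrix corresponding to $H(1,u_*)$, so it is supported there. Hence $Z_*$ corresponds to the set of limit states with that mean value. ∎

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP. Deciding whether quadratic polynomials with integer coefficients have a common zero in the closed unit ball is $\exists\mathbb R$-complete [23]. Homogenize such a system in $x$ with a variable $x_0$, and add the equation $x_0^2=|x|^2+x'^2$ with one more variable $x'$. This shows that the following problem is $\exists\mathbb R$-hard, for rational symmetric $Q_1,\dots,Q_p$:

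$$\text{is there }t\in\mathbb R^m\text{ with }|t|=1\text{ and }t^TQ_jt=0\text{ for all }j\,?\tag{5}$$

For a graph $G$, let $L_G$ be the space of real symmetric matrices whose entries vanish at all pairs of distinct non-adjacent vertices.

**Theorem 4.** *Given $T_0,\dots,T_d$ and a non-zero $R\succeq0$, with rational real and imaginary parts, deciding whether $\gamma(R)\in\overline{\mathcal E}$ is $\exists\mathbb R$-complete. It remains so for real linear families under either one of the following restrictions.*

1. *The state is the projection on a coordinate vector.*
2. *$L=L_G$ for a graph $G$.*

*Proof.* By Proposition 1, $\gamma(R)\in\overline{\mathcal E}$ if and only if, for every $\varepsilon>0$, there are $H\in\mathcal A$ and a square matrix $Y$ with

$$Y^*HY=I,\qquad\operatorname{tr}\big[(YY^*-R)^2\big]<\varepsilon .$$

Let $\varepsilon_0\geq0$ be the infimum of the $\varepsilon$ for which this system is solvable. By singly exponential quantifier elimination [2, Ch. 14], $\varepsilon_0$ is a root of a non-zero integer polynomial whose degree and bit size are at most exponential in a polynomial of the input length. So either $\varepsilon_0=0$ or $\varepsilon_0>2^{-2^l}$, with $l$ polynomial in the input length. It suffices to test $\varepsilon=2^{-2^l}$, which is defined by $l$ squarings. The problem is therefore in $\exists\mathbb R$. We reduce (5) to each of the two special cases.

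*Case 1.* On the space with basis $e_0,\dots,e_p$, $p\ge1$, put

$$f(t)=|t|^2e_0e_0^T+\sum_{j=1}^p(t^TQ_jt)(e_0e_j^T+e_je_0^T).$$

Lemma 2 gives $B(t)$ with $B(t)B(t)^T=\phi(t)I+f(t)$. Let $L$ consist of the matrices

$$H(y,z,t)=\begin{pmatrix}yI&B(t)\\B(t)^T&zI\end{pmatrix},$$

and let $R=\gamma(R)=e_0e_0^T\oplus0$.

Suppose $t$ solves (5). The matrix $H(1+\beta(\phi(t)+1),\beta^3,\beta^2t)$ has Schur complement $I+\beta(I-e_0e_0^T)$. It is positive definite for $\beta>0$, and by (2) its inverse tends to $R$.

Conversely, let $H(y_k,z_k,t_k)\succ0$ have inverses tending to $R$. Then $S_k^{-1}\to e_0e_0^T$, where $S_k$ is a scalar matrix minus $f(t_k)/z_k$. So $t_k\ne0$ eventually, and $S_k^{-1}$ commutes with $f(t_k/|t_k|)$. If $t$ is a cluster point of $t_k/|t_k|$, then $f(t)$ commutes with $e_0e_0^T$. This says that $t$ solves (5).

*Case 2.* Let $G$ have vertex set $V\sqcup U$, with no edges inside $U$, and let $W$ be spanned by the coordinates in $V$. For $H\in L_G$ the block $C$ is diagonal. If $C\succ0$, then $BC^{-1}B^T$ is the Gram matrix of the rows $b_i\in\mathbb R^U$ of $BC^{-1/2}$. Each $b_i$ is supported on the neighbours of $i$ in $U$.

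By Theorem 1, $\rho(K)\oplus0\in\overline{\mathcal E}$ if and only if there are sequences of vectors with these supports such that

$$\langle b_i,b_j\rangle\to-K_{ij}\quad\text{for all distinct non-adjacent }i,j\in V.$$

For sufficiency, take $C$ to be a large enough multiple of $I$, and use the free entries of $A$ to match the remaining entries of $K$. By choosing $G$ and $K$, we may thus prescribe the supports of the vectors, and the limits of the inner products of any pairs of distinct vectors. A large diagonal makes $K\succ0$.

For each $u\in U$, introduce three vectors supported on $\{u\}$, with pairwise inner products tending to $1$. Their squared lengths then tend to $1$. After changing the sign of the coordinate $u$ where necessary, the first of them tends to $e_u$. So we may also prescribe the limit of any coordinate of any other vector.

Take $\mathbb R^U=\mathbb R^m\times\mathbb R^2$. Put $Q_0=I$, $c_0=1$ and $c_j=0$ for $j\ge1$. For $0\le j\le p$ and $1\le a\le m$, introduce the vectors

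$$x=(t;1,0),\quad y_j=(s_j;0,1),\quad w_{ja}=(-Q_je_a;\mu_{ja},1),\quad w'_{ja}=(e_a;1,\nu_{ja}).$$

The entries $t,s_j,\mu_{ja},\nu_{ja}$ are free. Zero entries are imposed exactly, through the supports. The other constant entries are imposed in the limit. Prescribe

$$\langle x,w_{ja}\rangle\to0,\quad\langle w_{ja},w'_{ja}\rangle\to-(Q_j)_{aa},\quad\langle w'_{ja},y_j\rangle\to0,\quad\langle x,y_j\rangle\to c_j .$$

A solution of (5) satisfies all of this exactly, with $s_j=Q_jt$ and $\mu_{ja}=-\nu_{ja}=(Q_jt)_a$. Conversely, the first three conditions give $s_j=Q_jt+o(1+|t|)$. The fourth then gives

$$t^TQ_jt=c_j+o(1+|t|^2).$$

The case $j=0$ shows that $t$ is bounded, and any cluster point of $t$ solves (5). ∎

## 4 Examples

### 4.1 Three levels

Up to a change of basis, the Staffelberg family of [26] consists of the Hamiltonians

$$H=\begin{pmatrix}y&0&t\\0&y&0\\t&0&z\end{pmatrix}.$$

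Let $W$ be spanned by the first two coordinates. Every compression to $W$ is scalar, so the only trace on $W$ is $\operatorname{diag}(1/2,1/2,0)$. The Schur complement is $\operatorname{diag}(y-t^2/z,y)$. By Theorem 1, the limit states with support $W$ are $\operatorname{diag}(p,1-p,0)$ with $1/2\le p<1$, in agreement with [26]. They are reached along the parabolas $z=\beta^2$, $t=c\beta$, where $c^2=\log(p/(1-p))$.

### 4.2 Two-body spin systems

Let $s_i^\pm$ be the raising and lowering operators of $n$ qubits. For a real symmetric $n\times n$ matrix $H$, put $\widehat H=\sum_{i,j}H_{ij}s_i^+s_j^-$. This operator commutes with the number $\widehat I$ of up spins, and acts as $H$ on the sector $\widehat I=1$.

Given a real linear family with space $L$, consider the two-body family spanned by the identity, by $(\widehat I-1)^2$, and by the $\widehat H$ with $H\in L$. Its limit states supported in that sector are exactly the elements of $\overline{\mathcal E}$. Indeed, conditioning any of its Gibbs states on the sector gives some $\rho(H)$, and a large multiple of $(\widehat I-1)^2$ suppresses the other sectors. Hence the lower bound of Theorem 2 and the hardness in Theorem 4 persist for families of two-body Hamiltonians on $n$ qubits with $d+2$ parameters.

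### 4.3 Gaussian graphical models

The centred Gaussian graphical model of $G$ has covariance matrices $H^{-1}$, with $H\in L_G$ and $H\succ0$. Their closure is the cone $\mathcal C$ of Section 1.2. By Proposition 1 and Theorem 4, it is $\exists\mathbb R$-complete to decide, given $G$ and a rational positive semidefinite matrix, whether that matrix is a limit of covariance matrices of the model. In the same way, Theorem 3 shows that the closure of a Gaussian linear concentration model, taken up to scale, can have the homotopy type of any finite connected complex.
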